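\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\PSPACE}{\mathbf{PSPACE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\out}{out}

\title{A Short Proof that Verifying Differential Privacy\\
of Boolean Programs is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bun, Gaboardi, and Glinskih proved that it is $\PSPACE$-complete to decide
whether a probabilistic boolean program with loops is
$(\eps,\delta)$-differentially private, for rational $e^\eps$ and $\delta$.
We give a short, self-contained proof. For membership in $\PSPACE$, we use the
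fact that the last nonzero term of the Faddeev--LeVerrier recurrence holds the
exact output distributions of the program on all inputs, including the
probability of non-termination. Each step of the recurrence is a linear map
over the integers, so repeated halving and schoolbook multiplication decide
privacy in quadratic space. The algorithm needs no matrix inversion, division,
or graph search. For hardness, we use a deterministic program with one loop
that either hides or reveals its only input bit. The same program shows that it
is $\PSPACE$-hard to approximate the privacy parameters, and to solve the gap
problems for R\'enyi, concentrated, and truncated concentrated differential
privacy.
\end{abstract}

\section{Introduction}

A program is differentially private~\cite{DMNS06} if changing one person's data
changes the distribution of its output only slightly. Proofs of this property
are easy to get wrong, so one would like to check it automatically. For programs
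with boolean variables, fair coins, and while loops, the task is the following.

\begin{quote}
{\bf Approximate-DP}: The input is a program $C$ and rational numbers $e^\eps$
and $\delta$, written in binary. Is $C$ $(\eps,\delta)$-differentially private?
\end{quote}

The case $\delta=0$ is called {\bf Pure-DP}. The main theorem of Bun, Gaboardi,
and Glinskih~\cite{BGG22} is that both problems are $\PSPACE$-complete, and
remain so for fixed parameters with $\delta<1$.

Most of the difficulty is in the upper bound. A program describes a Markov chain
with exponentially many states, whose hitting probabilities must be compared
exactly. The chain may run forever, and even when it stops it may take doubly
exponential expected time. Repeated squaring of the transition matrix would
therefore need a recursion of exponential depth.

The proof in~\cite{BGG22} gets past this by invoking a theorem of
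Simon~\cite{Sim81}. That theorem rests on a variant of Csanky's matrix inversion
algorithm~\cite{Csa76}, run on a random access machine with multiplication, and
on a space-efficient simulation of such machines~\cite{HS76}. To meet its
hypotheses, the states of the chain are duplicated and the non-final recurrent
states are removed with Savitch's algorithm~\cite{Sav70}. The results are then
combined by logspace arithmetic. The lower bound passes from quantified boolean
formulas to almost sure termination. Three further reductions handle pure
privacy, approximate privacy, and, after an amplification step, approximation of
the parameters.

\subsection*{Our contributions}

We prove the theorem from basic linear algebra and binary arithmetic. Let $P$ be
the transition matrix of the program, scale $I-P$ to an integer matrix $L$, and
put
\[
X_0=I,\qquad X_k=\tr(LX_{k-1})\,I-k\,LX_{k-1}.
\]
This is the Faddeev--LeVerrier recurrence with denominators cleared. It reaches
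zero, and its last nonzero term lists the hitting probabilities of the final
states over a common denominator, whatever the structure of the chain. These two
facts are known~\cite{Gan59,CA02}, and we prove each in a few lines. What makes
them useful here is that $X_k$ is a \emph{linear} function of $X_{k-1}$.
Exponentially many steps can thus be composed in a balanced tree of linear
depth, and privacy for a pair of inputs becomes the sign of one integer
expression of linear depth. We obtain the following.

\begin{enumerate}
\item One algorithm that decides {\bf Pure-DP} and {\bf Approximate-DP} exactly,
in space $O(N^2)$ on instances of $N$ bits, with no assumption about termination
(Sections~\ref{sec:hitting} and~\ref{sec:complete}).
\item One reduction that proves $\PSPACE$-hardness for all fixed $\eps\ge0$ and
$\delta\in[0,1)$, already for deterministic programs that always terminate
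(Section~\ref{sec:hard}).
\item From the same reduction, the hardness results of~\cite{BGG22} for
approximating the parameters and for three variants of privacy based on R\'enyi
divergence (Section~\ref{sec:gap}).
\end{enumerate}

None of these proofs relies on a cited result. The upper bounds for the three
variants are separate theorems of~\cite{BGG22}, and we do not reprove them.

\section{Related work}

\paragraph*{Complexity of verifying privacy.}
Barthe et al.~\cite{BCJSV20} proved that differential privacy is undecidable for
a language with infinite data types, and found a decidable fragment. Gaboardi et
al.~\cite{GNP20} proved that pure privacy of loop-free boolean programs is
$\mathbf{coNP}^{\#\mathbf{P}}$-complete, and raised the question about loops
that~\cite{BGG22} answered. $\PSPACE$-completeness is also known for
reachability~\cite{GY13} and for bounding information flow~\cite{YT12,CKV14} in
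boolean programs. Our reduction applies the folklore fact that such programs can
simulate polynomial-space machines.

\paragraph*{Linear algebra in small space.}
Simon's space bound was improved by Jung~\cite{Jun81} and by Borodin et
al.~\cite{BCP83}. Allender and Ogihara~\cite{AO96} used determinants to simplify
the study of probabilistic logspace. One can replace Simon's theorem
in~\cite{BGG22} by Cramer's rule, a reduction of determinants to iterated matrix
products~\cite{Ber84,MV97,Ike25}, and the simulation of circuit depth by
space~\cite{Bor77}. This route still has to deal with the singularity of $I-P$.
Aaronson and Watrous~\cite{AW09} do so, for quantum channels, by computing
determinants over rational functions and taking a symbolic limit. Our proof
shares with these works the use of an iterated product. The saving is that one
recurrence gives the product, the numerators, and the denominator together, and
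applies to the singular matrix as it stands. Lemma~\ref{lem:sign} is the
standard recomputation technique of~\cite{Sav70,Bor77}, applied to long
multiplication.

\paragraph*{The Faddeev--LeVerrier recurrence.}
The recurrence is a classical method for the characteristic
polynomial~\cite[Ch.~IV]{Gan59}, and Lemma~\ref{lem:vanish} is a form of the
Cayley--Hamilton theorem. The work closest to Section~\ref{sec:hitting} is that
of Chebotarev and Agaev~\cite{CA02}. They showed that the matrices $X_k/k!$
count weighted spanning forests, and that the last nonzero one, once normalized,
is the long-run transition matrix of the chain. Lemma~\ref{lem:last} is a
special case of their result, which we prove without forests. The same matrices
underlie Ikenmeyer's branching programs for the determinant~\cite{Ike25}. Our
contribution is to assemble these ingredients into a short proof.

\section{Preliminaries}

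\subsection{Boolean Programs}

The language BPWhile of~\cite{BGG22} has expressions $B$, statements $S$, and
programs $C$:
\begin{align*}
B &::= \mathtt{true}\mid\mathtt{false}\mid\mathtt{random}\mid x
  \mid B\land B\mid B\lor B\mid\ !B\\
S &::= \mathtt{skip}\mid x:=B\mid S;S
  \mid\mathtt{if}\ B\ \mathtt{then}\ S\ \mathtt{else}\ S
  \mid\mathtt{while}\ B\ \mathtt{then}\ S\\
C &::= \mathtt{input}(x,\dots,x);\ S;\ \mathtt{return}(x,\dots,x)
\end{align*}
Every evaluation of $\mathtt{random}$ tosses a fresh fair coin. Variables other
than the inputs start as $\mathtt{false}$. On an input $x\in\{0,1\}^n$, the
\emph{outcome} $C(x)$ is the returned string in $\{0,1\}^\ell$, or $\bot$ if the
run never ends. We write $N$ for the bit length of the whole instance, and
$[\,\cdot\,]$ for the indicator of a condition.

\subsection{Markov Chains}\label{sec:chain}

A \emph{state} of $C$ consists of the values of its variables and a location in
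the code: a $\mathtt{skip}$, an assignment, a guard, or the $\mathtt{return}$.
There are $M\le N2^N$ states. Let $s_x$ be the initial state on input $x$.
States at the $\mathtt{return}$ are \emph{final}, and we make them
\emph{absorbing}: they step to themselves with probability $1$. From any other
state, a step executes the current location. This defines one stochastic
$M\times M$ matrix $P$, common to all inputs. Let $\out(t)$ be the string
returned at $t$ if $t$ is final, and $\bot$ otherwise.

A step tosses at most $N$ coins, so
\begin{equation}\label{eq:L}
L=2^N(I-P)
\end{equation}
has integer entries of absolute value at most $2^N$. Any entry can be computed
in space $O(N)$ by running one step on each of the $2^N$ strings of $N$ coins.

\subsection{Differential Privacy}

Two inputs are \emph{neighbors} if they differ in exactly one bit.

\begin{definition}[\cite{DMNS06}]
A program $C$ is $(\eps,\delta)$-differentially private, or $(\eps,\delta)$-DP,
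if for all neighbors $x,x'$ and all $O\subseteq\{0,1\}^\ell\cup\{\bot\}$,
\begin{equation}\label{eq:dp}
\Pr[C(x)\in O]\le e^\eps\Pr[C(x')\in O]+\delta .
\end{equation}
\end{definition}

For given $x,x'$, the worst set $O$ consists of the outcomes $o$ with
$\Pr[C(x)=o]>e^\eps\Pr[C(x')=o]$. This gives the usual pointwise criterion: $C$
is $(\eps,\delta)$-DP if and only if, for all neighbors $x,x'$,
\begin{equation}\label{eq:pointwise}
\sum_{o}\max\bigl(\Pr[C(x)=o]-e^\eps\Pr[C(x')=o],\,0\bigr)\le\delta .
\end{equation}

\section{Hitting Probabilities from a Linear Recurrence}\label{sec:hitting}

Given an $M\times M$ matrix $L$, define linear maps $T_k$ on $M\times M$
matrices, and matrices $X_k$, by
\begin{equation}\label{eq:rec}
T_k(Z)=\tr(LZ)\,I-k\,LZ,\qquad X_0=I,\qquad X_k=T_k(X_{k-1}).
\end{equation}

\begin{lemma}\label{lem:vanish}
For every complex $M\times M$ matrix $L$ we have $X_M=0$.
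\end{lemma}

\begin{proof}
Conjugating $L$ conjugates every $X_k$, the matrix $X_M$ depends continuously on
$L$, and diagonalizable matrices are dense. So we may assume
$L=\operatorname{diag}(\lambda_1,\dots,\lambda_M)$, which makes every $X_k$
diagonal. Call a sequence $(j_1,\dots,j_k)$ of distinct indices a
\emph{$k$-list}, and give it weight $\lambda_{j_1}\cdots\lambda_{j_k}$. We claim
that $X_k(i,i)$ is the total weight of the $k$-lists that avoid $i$.

This is true for $k=0$. If it is true for $k-1$, then $(LX_{k-1})(i,i)$ is the
weight of the $k$-lists that start with $i$. Hence $\tr(LX_{k-1})$ is the weight
of all $k$-lists, and $k\,(LX_{k-1})(i,i)$ is the weight of those that contain
$i$. Subtracting proves the claim. No $M$-list avoids $i$, so $X_M=0$.
\end{proof}

\begin{lemma}\label{lem:last}
Let $P$ be a stochastic matrix, let $L=D(I-P)$ for a number $D>0$, and let $X$
be the last nonzero matrix among $X_0,\dots,X_M$. Then all rows of $X$ have the
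same sum $c\ne0$. For every state $s$ and every absorbing state $f$, the
probability of ever reaching $f$ from $s$ is $X(s,f)/c$.
\end{lemma}

\begin{proof}
By~\eqref{eq:rec}, $X$ is a polynomial in $L$. Write $X=cI+YL$, where $Y$ is
also a polynomial in $L$; all these matrices commute. Then
\begin{equation}\label{eq:harmonic}
Xh=ch\quad\text{for every vector $h$ with $Ph=h$.}
\end{equation}
Taking for $h$ the all-ones vector shows that each row of $X$ sums to $c$.

Say $X=X_r$. By Lemma~\ref{lem:vanish}, $r<M$, so $X_{r+1}=0$. By~\eqref{eq:rec}
this makes $LX$ a scalar multiple of $I$. But $L$ is singular, as its rows sum
to zero. Therefore $LX=0$, that is, $PX=XP=X$.

If $c=0$, then $X=LY$, so $PY=Y-X/D$, and by induction $P^jY=Y-jX/D$. The left
side is bounded in $j$ because $P^j$ is stochastic, and the right side is
unbounded because $X\neq0$. Hence $c\ne0$.

Finally, let $e_f$ be the unit column vector at $f$. Since $f$ is absorbing,
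$(P^je_f)(s)$ is the probability of reaching $f$ from $s$ within $j$ steps. So
$P^je_f$ converges to the vector $h$ of probabilities of ever reaching $f$, and
$Ph=h$. Letting $j\to\infty$ in $Xe_f=XP^je_f$ and using~\eqref{eq:harmonic}
gives $Xe_f=Xh=ch$.
\end{proof}

For the chain of a program $C$, with $L$ as in~\eqref{eq:L}, it follows that
\begin{equation}\label{eq:dist}
c\cdot\Pr[C(x)=o]=\sum_t\,[\out(t)=o]\;X(s_x,t)
\end{equation}
for every input $x$ and outcome $o$. For $o\ne\bot$, add up
Lemma~\ref{lem:last} over the final states that return $o$. The case $o=\bot$
then holds because each side, summed over all outcomes, equals $c$.

\paragraph*{Example.}
Suppose that state $1$ stays put with probability $1/4$, moves to a final state
$2$ with probability $1/2$, and enters an infinite loop, state $3$, with
probability $1/4$. With $D=4$,
\[
L=\begin{pmatrix}3&-2&-1\\0&0&0\\0&0&0\end{pmatrix},\qquad
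X_1=\begin{pmatrix}0&2&1\\0&3&0\\0&0&3\end{pmatrix},\qquad X_2=0 .
\]
Here $c=3$, and the first row of $X_1$ gives probability $2/3$ of returning and
$1/3$ of running forever.

\section{$\PSPACE$-Completeness for Pure and Approximate Privacy}
\label{sec:complete}

The entries of $X$ can have exponentially many digits. We first show how to find
the sign of such a number without storing it. We then give the algorithm and the
lower bound.

\subsection{Arithmetic on Long Integers}

\begin{definition}
An \emph{$m$-circuit} is an acyclic circuit over the integers, of depth at most
$m$, whose gates have names of at most $m$ bits. Each gate is one of the
following:
\begin{itemize}
\item a constant of absolute value at most $2^m$;
\item $u_1v_1+\dots+u_Kv_K$, where $K\le2^m$ and the $u_i,v_i$ are gates;
\item $\max(u,0)$, where $u$ is a gate.
\end{itemize}
The circuit is given by an $O(m)$-space procedure that, from the name of a gate,
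computes its kind, its value if it is a constant, its number of inputs, and the
name of any requested input.
\end{definition}

\begin{lemma}\label{lem:sign}
Whether a given gate of an $m$-circuit is negative, zero, or positive can be
decided in space $O(m^2)$.
\end{lemma}

\begin{proof}
By induction, a gate of depth $k$ has absolute value at most
$2^{m(2^{k+1}-1)}$. So every gate $z$ satisfies $|z|<2^W$, where $W=m2^{m+1}$.
Let $z[j]=\lfloor z/2^j\rfloor\bmod2$, for $0\le j\le W$, be its digits in two's
complement. Then $z<0$ exactly when $z[W]=1$, and $z=0$ exactly when all these
digits vanish. It therefore suffices to compute $z[j]$, which we do recursively.

The digits of a constant are read off directly. If $z=\max(u,0)$, then
$z[j]=(1-u[W])\,u[j]$. If $z=\sum_iu_iv_i$, then long multiplication gives
\[
z\equiv\sum_{t=0}^jA_t2^t\pmod{2^{j+1}},\qquad\text{where}\quad
A_t=\sum_{i=1}^K\sum_{k=0}^tu_i[k]\,v_i[t-k].
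\]
Start with $R=0$, and for $t=0,\dots,j$ replace $R$ by
$\lfloor R/2\rfloor+A_t$, obtaining the digits in $A_t$ one at a time by
recursive calls. At the end $R=\lfloor2^{-j}\sum_{t\le j}A_t2^t\rfloor$, so
$z[j]=R\bmod2$.

Since $0\le A_t\le K(W+1)$, we always have $0\le R\le2K(W+1)$. Thus a call
stores only a gate name and a constant number of $O(m)$-bit counters. The
recursion has depth at most $m$.
\end{proof}

\subsection{PSPACE Algorithm}

\begin{theorem}\label{thm:upper}
{\sc Approximate-DP}, and hence {\sc Pure-DP}, can be decided deterministically
in space $O(N^2)$ on instances of $N$ bits.
\end{theorem}

\begin{proof}
Write $e^\eps=a/b$ and $\delta=d/b$ with $O(N)$-bit integers $a,b,d$ and $b>0$.
Take $L$ from~\eqref{eq:L}. We identify the linear map $T_k$ with its
$M^2\times M^2$ matrix, which is indexed by pairs of states:
\[
T_k\bigl((s,t),(u,v)\bigr)=[s=t]\,L(v,u)-k\,[t=v]\,L(s,u).
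\]
For $k\le M$, each entry has $O(N)$ bits and is computable in space $O(N)$. For
$0\le i\le j\le M$ let $T_{i,j}=T_jT_{j-1}\cdots T_{i+1}$. Then $T_{i,i}$ is the
identity, $T_{j-1,j}=T_j$, and
\[
T_{i,j}=T_{h,j}\,T_{i,h}\quad\text{for }j-i\ge2,\ h=\lfloor(i+j)/2\rfloor;
\qquad
X_k(s,t)=\sum_uT_{0,k}\bigl((s,t),(u,u)\bigr).
\]
Read entry by entry, these equations form an $O(N)$-circuit for all the numbers
$X_k(s,t)$. Indeed, a gate is named by a constant number of $O(N)$-bit indices,
each sum has at most $M^2$ terms, and halving gives depth $O(\log M)=O(N)$.

The algorithm first runs through all $k,s,t$ and uses Lemma~\ref{lem:sign} to
find the largest $r\le M$ with $X_r\ne0$. Then, for each ordered pair of
neighbors $x,x'$, it extends the circuit by a constant number of layers:
\begin{align*}
c&=\sum_tX_r(s_x,t),\\
\Delta_o&=c\sum_t\,[\out(t)=o]\,\bigl(b\,X_r(s_x,t)-a\,X_r(s_{x'},t)\bigr)
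  \qquad\text{for each outcome }o,\\
G&=d\,c^2-\sum_o\max(\Delta_o,0).
\end{align*}
The result is still an $O(N)$-circuit. By~\eqref{eq:dist},
\[
\Delta_o=bc^2\bigl(\Pr[C(x)=o]-e^\eps\Pr[C(x')=o]\bigr),
\]
and $bc^2>0$ by Lemma~\ref{lem:last}. Hence $G\ge0$ if and only
if~\eqref{eq:pointwise} holds for $x,x'$. The algorithm tests this with
Lemma~\ref{lem:sign}, and accepts if every pair passes. Each test reuses the
same $O(N^2)$ space.
\end{proof}

The neighbor relation enters only in the enumeration of pairs. The problem
therefore stays in $\PSPACE$ for any neighbor relation decidable in polynomial
space.

\subsection{PSPACE-Hardness}\label{sec:hard}

\begin{lemma}\label{lem:hard}
Let $A\in\PSPACE$. From a word $w$ one can construct in polynomial time a
deterministic, always terminating program $C_w$ with one input bit $x$, such
that $C_w(x)=0$ if $w\in A$, and $C_w(x)=x$ if $w\notin A$.
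\end{lemma}

\begin{proof}
Take a deterministic one-tape machine that decides $A$ within polynomially many
cells. The \emph{content} of a cell is its tape symbol, together with the
control state if the head is there. Encode a configuration by a vector $\vec y$
of boolean variables, one for each cell and each possible content. The next
content of a cell depends only on that cell and the two adjacent ones. So the
next configuration is given by a vector $\mathit{next}(\vec y)$ of formulas,
each with a constant number of connectives. The conditions
$\mathit{halted}(\vec y)$ and $\mathit{rejected}(\vec y)$ are disjunctions of
variables. Let $C_w$ be the following program, where a vector assignment
abbreviates a sequence of single assignments.
\begin{center}
\begin{tabular}{ll}
1.& $\mathtt{input}(x);$\\
2.& $\vec y:=\text{the initial configuration on }w;$\\
3.& $\mathtt{while}\ !\mathit{halted}(\vec y)\ \mathtt{then}\
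    \bigl(\vec z:=\mathit{next}(\vec y);\ \vec y:=\vec z\,\bigr);$\\
4.& $x:=x\land\mathit{rejected}(\vec y);$\\
5.& $\mathtt{return}(x)$
\end{tabular}
\end{center}
The loop ends with $\vec y$ encoding the halting configuration on $w$, so line 4
has the required effect.
\end{proof}

If $w\in A$, then $C_w$ is constant, and so it is $(0,0)$-DP. If $w\notin A$,
then~\eqref{eq:dp} with $x=1$, $x'=0$, and $O=\{1\}$ reads $1\le\delta$. Thus,
for all $\eps\ge0$ and $\delta\in[0,1)$, the program $C_w$ is $(\eps,\delta)$-DP
exactly when $w\in A$. Together with Theorem~\ref{thm:upper}, this proves the
main theorem of~\cite{BGG22}.

\begin{corollary}\label{cor:main}
{\sc Pure-DP} and {\sc Approximate-DP} are $\PSPACE$-complete. For all fixed
rationals $e^\eps\ge1$ and $\delta\in[0,1)$, it is $\PSPACE$-complete to decide
whether a BPWhile program is $(\eps,\delta)$-DP.
\end{corollary}

Appendix~\ref{app:eps} shows that the same holds if one fixes a rational $\eps$
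in place of a rational $e^\eps$.

\section{Hardness of Approximation and Other Definitions of Privacy}
\label{sec:gap}

The program $C_w$ reveals either nothing or everything, so the other lower
bounds for privacy in~\cite{BGG22} need no further construction. The paragraph
after Lemma~\ref{lem:hard} already proves the first.

\begin{corollary}
For all fixed $\eps\ge0$ and $\delta\in[0,1)$, it is $\PSPACE$-hard to
distinguish BPWhile programs that are $(0,0)$-DP from those that are not
$(\eps,\delta)$-DP.
\end{corollary}

For $\alpha>1$, the R\'enyi divergence is
$D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\sum_o\mu(o)^\alpha\nu(o)^{1-\alpha}$,
where the sum is over the support of $\mu$. It is infinite if $\nu$ vanishes
somewhere on that support. R\'enyi~\cite{Mir17}, concentrated~\cite{BS16}, and
truncated concentrated~\cite{BDRS18} differential privacy require
$D_\alpha(C(x)\|C(x'))\le\rho\alpha$ for all neighbors $x,x'$. They impose this,
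respectively, for one $\alpha>1$, for all $\alpha>1$, and for all
$\alpha\in(1,\omega)$. The \emph{gap problem} with precision $\eta$ is to
distinguish programs that satisfy all the inequalities from programs that
violate one by at least $2^{-\eta}$.

\begin{corollary}
The three gap problems are $\PSPACE$-hard, for all fixed $\rho\ge0$, $\alpha>1$,
$\omega>1$, and $\eta$.
\end{corollary}

\begin{proof}
For $C_w$, every divergence in question is $0$ if $w\in A$, and is infinite
otherwise.
\end{proof}

\section{Conclusions and Future Work}

Exact verification of privacy for boolean programs comes down to one linear
recurrence and one carry computation, and its hardness to one deterministic
loop. Equation~\eqref{eq:dist} and Lemma~\ref{lem:sign} are not specific to
privacy, and should be useful for other exact questions about output
distributions. Our algorithm saves space by recomputing every digit that it
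needs, and is not meant to be run in practice. It would be interesting to know
whether the recurrence can be combined with the symbolic matrix representations
used by probabilistic model checkers.

\begin{thebibliography}{99}
\small

\bibitem{AW09}
S.~Aaronson and J.~Watrous.
Closed timelike curves make quantum and classical computing equivalent.
\emph{Proc. R. Soc. A}, 465:631--647, 2009.

\bibitem{AO96}
E.~Allender and M.~Ogihara.
Relationships among PL, \#L, and the determinant.
\emph{RAIRO Inform. Th\'eor. Appl.}, 30(1):1--21, 1996.

\bibitem{BCJSV20}
G.~Barthe, R.~Chadha, V.~Jagannath, A.~P. Sistla, and M.~Viswanathan.
Deciding differential privacy for programs with finite inputs and outputs.
In \emph{LICS}, pages 141--154, 2020.

\bibitem{Ber84}
S.~J. Berkowitz.
On computing the determinant in small parallel time using a small number of
processors.
\emph{Inf. Process. Lett.}, 18(3):147--150, 1984.

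\bibitem{Bor77}
A.~Borodin.
On relating time and space to size and depth.
\emph{SIAM J. Comput.}, 6(4):733--744, 1977.

\bibitem{BCP83}
A.~Borodin, S.~A. Cook, and N.~Pippenger.
Parallel computation for well-endowed rings and space-bounded probabilistic
machines.
\emph{Inf. Control}, 58:113--136, 1983.

\bibitem{BDRS18}
M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke.
Composable and versatile privacy via truncated CDP.
In \emph{STOC}, pages 74--86, 2018.

\bibitem{BGG22}
M.~Bun, M.~Gaboardi, and L.~Glinskih.
The complexity of verifying boolean programs as differentially private.
In \emph{CSF}, 2022. Also arXiv:2309.04642, 2023.

\bibitem{BS16}
M.~Bun and T.~Steinke.
Concentrated differential privacy: Simplifications, extensions, and lower
bounds.
In \emph{TCC 2016-B}, pages 635--658, 2016.

\bibitem{Bun71}
P.~Bundschuh.
Irrationalit\"atsma{\ss}e f\"ur $e^a$, $a\ne0$ rational oder Liouville-Zahl.
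\emph{Math. Ann.}, 192:229--242, 1971.

\bibitem{CKV14}
R.~Chadha, D.~Kini, and M.~Viswanathan.
Quantitative information flow in boolean programs.
In \emph{POST}, pages 103--119, 2014.

\bibitem{CA02}
P.~Chebotarev and R.~Agaev.
Forest matrices around the Laplacian matrix.
\emph{Linear Algebra Appl.}, 356:253--274, 2002. Also arXiv:math/0508178.

\bibitem{Csa76}
L.~Csanky.
Fast parallel matrix inversion algorithms.
\emph{SIAM J. Comput.}, 5(4):618--623, 1976.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, pages 265--284, 2006.

\bibitem{GNP20}
M.~Gaboardi, K.~Nissim, and D.~Purser.
The complexity of verifying loop-free programs as differentially private.
In \emph{ICALP}, pages 129:1--129:17, 2020.

\bibitem{Gan59}
F.~R. Gantmacher.
\emph{The Theory of Matrices}, volume~1. Chelsea, 1959.

\bibitem{GY13}
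P.~Godefroid and M.~Yannakakis.
Analysis of boolean programs.
In \emph{TACAS}, pages 214--229, 2013.

\bibitem{HS76}
J.~Hartmanis and J.~Simon.
On the structure of feasible computations.
\emph{Adv. Comput.}, 14:1--43, 1976.

\bibitem{Ike25}
C.~Ikenmeyer.
On the gradient of the coefficient of the characteristic polynomial.
arXiv:2511.04954, 2025.

\bibitem{Jun81}
H.~Jung.
Relationships between probabilistic and deterministic tape complexity.
In \emph{MFCS}, pages 339--346, 1981.

\bibitem{MV97}
M.~Mahajan and V.~Vinay.
Determinant: Combinatorics, algorithms, and complexity.
\emph{Chicago J. Theor. Comput. Sci.}, Article~5, 1997.

\bibitem{Mir17}
I.~Mironov.
R\'enyi differential privacy.
In \emph{CSF}, pages 263--275, 2017.

\bibitem{Sav70}
W.~J. Savitch.
Relationships between nondeterministic and deterministic tape complexities.
\emph{J. Comput. Syst. Sci.}, 4(2):177--192, 1970.

\bibitem{Sim81}
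J.~Simon.
On tape-bounded probabilistic Turing machine acceptors.
\emph{Theor. Comput. Sci.}, 16:75--91, 1981.

\bibitem{YT12}
H.~Yasuoka and T.~Terauchi.
Quantitative information flow as safety and liveness hyperproperties.
arXiv:1207.0871, 2012.

\end{thebibliography}

\appendix
\section{Fixing a Rational $\eps$}\label{app:eps}

The problems and algorithms in~\cite{BGG22} take $e^\eps$ to be rational, as we
have done. The completeness corollary there is worded for rational $\eps$, so we
cover that reading too. This is the only place where we use an outside result:
for rational $\eps\ne0$, the number $e^\eps$ is irrational and is not a
Liouville number~\cite{Bun71}. Equivalently, there is a positive integer
$\kappa$, depending on $\eps$, such that $|e^\eps-p/q|>(2q)^{-\kappa}$ for all
integers $p$ and $q\ge1$.

\begin{corollary}
For all fixed rationals $\eps>0$ and $\delta\in[0,1)$, it is $\PSPACE$-complete
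to decide whether a BPWhile program is $(\eps,\delta)$-DP.
\end{corollary}

\begin{proof}
Hardness was shown in Section~\ref{sec:hard}. For membership, write
$\eps=u/v$ and $\delta=d/b$ with $v,b>0$. By~\eqref{eq:dist}, the probabilities
in~\eqref{eq:dp} are integer multiples of $1/|c|$. So each instance
of~\eqref{eq:dp} either does not depend on $e^\eps$, or compares $e^\eps$ with a
fraction of denominator at most $b|c|$. The size bound in the proof of
Lemma~\ref{lem:sign} gives $|c|\le2^{2^{O(N)}}$. Take $K=2^{\gamma N}$ for a
large enough integer constant $\gamma$. Then
$\lambda=\sum_{i=0}^K\eps^i/i!$ satisfies
\[
|e^\eps-\lambda|\le2^{-K}\le(2b|c|)^{-\kappa},
\]
so replacing $e^\eps$ by $\lambda$ changes none of the comparisons.

Now $\lambda=(\pi_0+\dots+\pi_K)/\pi_0$, where $\pi_i=u^i\prod_{j=i+1}^K(vj)$.
Each $\pi_i$ is a product of $K$ constants of $O(N)$ bits, so halving computes
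all of them by an $O(N)$-circuit. Run the algorithm of
Theorem~\ref{thm:upper} with the gates $b\sum_i\pi_i$, $b\pi_0$, and $d\pi_0$ in
place of its constants $a$, $b$, and $d$.
\end{proof}

\end{document}
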